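\documentclass[3p,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\ew}{\mathrm{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\cov}{\mathrm{cov}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{Elementary asymptotics for partial areas under ROC curves---one
limit theorem for data and bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wechsung and Konietschke proved that a bootstrap multiple contrast test
for partial areas under receiver operating characteristic (ROC) curves
asymptotically controls the family-wise error rate. We give a short proof
of this theorem and of the limit laws behind it, without empirical process
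theory or functional differentiation. An exact identity splits the
estimator into a two-sample U-statistic and two thin strips, and a single
calculation then covers both the data and the bootstrap. No densities are
required.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A diagnostic marker is useful only at cut-off values that detect enough of
the diseased subjects without alarming too many of the healthy ones. The
total area under the ROC curve (AUC) ignores this restriction. Yang et
al.\ \cite{yang} therefore studied the part of the area in which the false
positive rate is at most $p$ and the true positive rate is at least $q$.
They proved asymptotic normality of an estimator of this \emph{partial
AUC}, for one marker and for the difference of two, assuming distribution
functions that are twice differentiable at the relevant quantiles.

Wechsung and Konietschke \cite{wk} treated any number of dependent markers
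and any finite family of contrasts. Their main result
\cite[Theorem~3]{wk} states that a studentized bootstrap maximum test
asymptotically controls the family-wise error rate in the strong sense and
has exact asymptotic level under the global hypothesis. It rests on the
joint asymptotic normality of the estimators \cite[Theorem~2]{wk}. Their
proof, the only one known to us, establishes weak convergence of a vector
of empirical processes and Hadamard differentiability of a Stieltjes
integral between two quantiles. It then applies the functional delta
method and the bootstrap versions of Donsker's theorem, the delta method,
and the Glivenko--Cantelli theorem. Work on other partial areas also draws
on substantial theory. He and Escobar \cite{he} use trimmed U-statistics,
while Hung and Chiang \cite{hung} combine the derivative of the quantile
map with stochastic equicontinuity.

This machinery answers two difficulties: (1) the estimator is trimmed at
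sample quantiles, and (2) every limit theorem is needed a second time for
the bootstrap. Both can be met directly. Moving a threshold from the
sample quantile to the population quantile changes the estimated area by a
strip. Up to a negligible error, the width of that strip is a centred
binomial proportion, so its height need only be known up to $o_P(1)$. No
rate of convergence for the quantile is required, and hence no density.
The calculation therefore remains valid for sampling from an empirical
distribution, which disposes of the second difficulty.

The ingredients are classical. Comparing trimming at sample and population
quantiles is customary for trimmed sums (see e.g.\ \cite{gribkova}), and
it has been used in generalization bounds for the partial AUC
\cite{zyang}. Stigler \cite{stigler} showed that uniqueness of the
quantiles is what makes the trimmed mean asymptotically normal, and
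Hettmansperger \cite{hett} studied a trimmed Mann--Whitney statistic. We
also use Hoeffding's projection \cite{hoeffding}, a covariance estimator
written in the manner of DeLong et al.\ \cite{delong}, and the triangular
array view of the bootstrap due to Bickel and Freedman \cite{bickel} and
Beran \cite{beran}. Our contribution is to combine them into one short
argument for the whole theorem.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:test} the
estimator and the test. Section~\ref{sec:main} states the results.
Section~\ref{sec:disc} discusses degenerate cases and a by-product on
local power. All proofs are in the appendix, and none uses a result of
\cite{wk}.

\section{The statistical model---parameters and assumptions}
\label{sec:model}

A distribution $H$ and its distribution function share one symbol. We
write $H(B)$ for the mass of a set, $H\{t\}$ for the mass of a point,
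$Hf=\int f\,dH$, and $\cov_H(f)$ for the covariance matrix of $f$ under
$H$. Quantiles are $H^{-1}(s)=\inf\{t\colon H(t)\ge s\}$. An interval
whose endpoints are in the wrong order is empty, and $t_+=t\vee0$.

\begin{definition}\label{def:model}
Let $\xi_1,\xi_2,\ldots\sim F$ and $\eta_1,\eta_2,\ldots\sim G$ be
mutually independent random vectors in $\Rbb^\kappa$, with marginals $F_i$
and $G_i$. At stage $n$ we observe $\xi_1,\ldots,\xi_\alpha$ and
$\eta_1,\ldots,\eta_\beta$, where $\alpha=\alpha_n$ and $\beta=\beta_n$
satisfy $N=\alpha+\beta\to\infty$ and $\alpha/N\to\lambda\in(0,1)$. The
index $n$ is usually suppressed. \qed
\end{definition}

\begin{definition}\label{def:par}
Fix $p\in(0,1]$ and $q\in[0,1)$. Put $a_i=F_i^{-1}(1-p)$ and
$b_i=G_i^{-1}(1-q)$, except that $a_i=-\infty$ if $p=1$ and $b_i=\infty$
if $q=0$. Let $I_i=(a_i,b_i]$. The partial AUC is the vector $\theta$ with
coordinates
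\begin{equation*}
\theta_i=\int_{I_i}\big(G_i(b_i)-G_i(x)\big)\,dF_i(x)
=(F_i\otimes G_i)\big(\{(x,y)\colon a_i<x<y\le b_i\}\big).\tag*{\qed}
\end{equation*}
\end{definition}

Throughout, we assume the following for each $i$.
\begin{enumerate}[label=(\Alph*)]
\item If $p<1$, then $F_i$ and $G_i$ are continuous near $a_i$, and
$F_i(t)>1-p$ for all $t>a_i$. If $q>0$, then $F_i$ and $G_i$ are
continuous near $b_i$, and $G_i(t)>1-q$ for all $t>b_i$.
\end{enumerate}
The theorem in \cite{wk} concerns two cases. For $p,q\in(0,1)$ it assumes
positive continuous derivatives near $a_i$ and $b_i$, which implies (A).
For the total AUC, $(p,q)=(1,0)$, condition (A) is void. Atoms away from
the thresholds are allowed, and so is $a_i\ge b_i$.

\begin{definition}\label{def:scores}
For $t\in\Rbb$, define the scores
\[
u_i(t)=G_i\big(I_i\cap(t,\infty)\big),\quad
v_i(t)=F_i\big(I_i\cap[t,\infty)\big),\quad
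w_i(t)=G_i\big(I_i\cap[t,\infty)\big).
\]
Applied coordinatewise, they give maps
$u,v,w\colon\Rbb^\kappa\to[0,1]^\kappa$. We set
\begin{equation*}
\Gamma=\frac{\cov_F(u)}{\lambda}+\frac{\cov_G(v)}{1-\lambda},\qquad
\Sigma=\frac{\cov_F(w)}{\lambda}+\frac{\cov_G(v)}{1-\lambda}.\tag*{\qed}
\end{equation*}
\end{definition}

The matrix $\Gamma$ will be the asymptotic covariance of the estimator,
and $\Sigma$ the limit of the covariance estimator. They are equal unless
some $F_i$ and $G_i$ have a common atom in $I_i$. For $q=0$, taking
$b_i=G_i^{-1}(1)$ instead of $\infty$ would give the same $\theta$,
$\Gamma$, and $\Sigma$, because it only changes $v_i$ by a $G_i$-almost
surely constant amount.

\section{The plug-in estimator and its multiple contrast test}
\label{sec:test}

Definitions~\ref{def:par} and~\ref{def:scores} make sense for any pair of
distributions. If a pair carries a hat or a tilde, the same accent marks
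all quantities computed from it, with $\alpha/N$ in place of $\lambda$.

\begin{definition}
Let $\hat F$ and $\hat G$ be the empirical distributions of the two
samples. The estimators are
\begin{gather*}
\hat\theta_i=\frac1{\alpha\beta}\sum_{r=1}^\alpha\sum_{s=1}^\beta
\ind\{\hat a_i<\xi_r(i)<\eta_s(i)\le\hat b_i\},\\
\hat\Sigma=\frac N\alpha\cov_{\hat F}(\hat w)
+\frac N\beta\cov_{\hat G}(\hat v).\tag*{\qed}
\end{gather*}
\end{definition}

These are the estimators of \cite{wk}. Indeed,
$w_i(t)=\int_{I_i}\ind\{t\le y\}\,dG_i(y)$ and
$v_i(t)=\int_{I_i}\ind\{t\le x\}\,dF_i(x)$. Bilinearity of the covariance
thus turns $\hat\Sigma$ into the double sums of \cite[Definition~4]{wk},
and $\Sigma$ into the double integrals of \cite[Theorem~2]{wk}.

\begin{definition}
Let $\delta\in(0,1)$, and let $C$ be a matrix with columns
$c_1,\ldots,c_m\in\Rbb^\kappa$. Denote the diagonal parts of
$C^\top\Sigma C$ and $C^\top\hat\Sigma C$ by $V$ and $\hat V$. A star
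marks an estimator recomputed from $\alpha$ draws from $\hat F$ and
$\beta$ draws from $\hat G$, all independent given the data. Put
\[
T=N^{1/2}\,\hat V^{-1/2}C^\top\hat\theta,\qquad
S^*=N^{1/2}\,(\hat V^*)^{-1/2}C^\top(\hat\theta^*-\hat\theta),
\]
where a coordinate with denominator zero is set to zero. Let $z^*$ be the
$(1-\delta)$-quantile of $\|S^*\|_\infty$ given the data. The hypothesis
$H_0^j\colon c_j^\top\theta=0$ is rejected if $|T_j|>z^*$. The global
hypothesis $C^\top\theta=0$ is rejected if $\|T\|_\infty>z^*$. \qed
\end{definition}

\section{Theoretical main results}\label{sec:main}

To treat data and bootstrap together, we let the sampled distributions
vary with $n$. The symbol $\rightsquigarrow$ denotes convergence in
distribution.

\begin{definition}\label{def:adm}
A non-random sequence $(\tilde F,\tilde G)$, indexed by $n$, of pairs of
distributions on $\Rbb^\kappa$ is \emph{admissible} if
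\begin{enumerate}[label=(\roman*)]
\item $\tilde F_i\to F_i$ and $\tilde G_i\to G_i$ uniformly, for each $i$;
\item $\cov_{\tilde F}(u)\to\cov_F(u)$, $\cov_{\tilde F}(w)\to\cov_F(w)$,
and $\cov_{\tilde G}(v)\to\cov_G(v)$;
\item there is an $\varepsilon>0$ such that, for all $n$ and $i$,
$\tilde F_i\{t\}\le1/\alpha$ whenever $|t-a_i|<\varepsilon$, and
$\tilde G_i\{t\}\le1/\beta$ whenever $|t-b_i|<\varepsilon$. \qed
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:limit}
Suppose that at stage $n$ the two samples are drawn from an admissible
$(\tilde F,\tilde G)$ instead of $(F,G)$. Then
\begin{equation}\label{eq:lin}
\hat\theta-\tilde\theta
=(\hat F-\tilde F)\tilde u-(\hat G-\tilde G)\tilde v+o_P(N^{-1/2}),
\end{equation}
and $N^{1/2}(\hat\theta-\tilde\theta)\rightsquigarrow\mathcal N(0,\Gamma)$.
Moreover, $\tilde\Sigma\to\Sigma$, and $\hat\Sigma\to\Sigma$ in
probability.
\end{theorem}

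Two choices of $(\tilde F,\tilde G)$ give the limit laws in Theorem~2,
Corollary~1, and Lemmas~2 and~3 of \cite{wk}.

\begin{corollary}\label{cor:both}
In the model of Definition~\ref{def:model},
$N^{1/2}(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,\Gamma)$ and
$\hat\Sigma\to\Sigma$ almost surely. Conditionally on almost every data
sequence,
$N^{1/2}(\hat\theta^*-\hat\theta)\rightsquigarrow\mathcal N(0,\Gamma)$ and
$\hat\Sigma^*\to\Sigma$ in probability.
\end{corollary}

Studentization requires non-degenerate contrasts:
\begin{equation}\label{eq:nd}
V\text{ is invertible}\qquad\text{and}\qquad C^\top\Gamma C\ne0.
\end{equation}
This condition is implicit in \cite{wk}, where the proof forms $V^{-1/2}$
and takes $\Sigma$ to be the asymptotic covariance. When $\Gamma=\Sigma$,
its second half follows from the first. Neither half can be omitted in
general (Section~\ref{sec:ties}). The matrix $C^\top\Gamma C$ may be
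singular, as it is for all-pairs comparisons of three or more markers.

\begin{theorem}[{\cite[Theorem~3]{wk}}]\label{thm:fwer}
In the model of Definition~\ref{def:model}, assume \textup{(A)} and
\eqref{eq:nd}. Let $Z\sim\mathcal N(0,V^{-1/2}C^\top\Gamma CV^{-1/2})$,
and let $z$ be the $(1-\delta)$-quantile of $\|Z\|_\infty$. If $H_0^j$ is
true for every $j$ in a non-empty set $J\subset\{1,\ldots,m\}$, then
\[
\lim_{n\to\infty}\pr\big\{H_0^j\text{ is rejected for some }j\in J\big\}
=\pr\Big\{\max_{j\in J}|Z_j|>z\Big\}\le\delta.
\]
Under the global hypothesis, the rejection probability of the global test
tends to $\delta$.
\end{theorem}

\section{Discussion}\label{sec:disc}

\subsection{Ties and degenerate contrasts}\label{sec:ties}

Take $\kappa=2$, $(p,q)=(1,0)$, and the single contrast $(1,-1)^\top$. Let
the coordinates of $\xi_r$ be independent and uniform on $\{0,1\}$. If
$\eta_s\equiv(1,1)$, then $C^\top\Gamma C>0$ but $\hat\Sigma=\Sigma=0$, so
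the statistic cannot be studentized. If $\eta_s\equiv(0,0)$, then
$V=1/(2\lambda)$ but $\hat\theta=\theta=0$ and $\Gamma=0$, so the test
never rejects. Both halves of \eqref{eq:nd} are therefore needed for exact
level.

The second example also shows that, when the groups share atoms, the
covariance formula in \cite[Theorem~2]{wk} must be replaced by $\Gamma$.
Under \eqref{eq:nd} the test remains valid, because $T$ and $S^*$ are
scaled by matrices with the same limit.

\subsection{Local power}

The power comparison in \cite{wk} is heuristic, and its authors note that
local power functions would require limit theorems under varying
distributions. Theorem~\ref{thm:limit} is of this kind.

\begin{corollary}\label{cor:power}
Let $V$ be invertible. Suppose that the data at stage $n$ come from an
admissible $(\tilde F,\tilde G)$ with continuous marginals, and that
$N^{1/2}C^\top\tilde\theta\to x$. Then the power of the global test tends
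to $\pr\{\|Z+V^{-1/2}x\|_\infty>z\}$.
\end{corollary}

\subsection{Conclusion}

In a proof by the delta method, the densities at the thresholds enter
through the derivative of the quantile map and then cancel. If the
displacement of a threshold is measured by the empirical mass it passes
over, they never enter. What remains is a count of ties and a variance
bound, and these apply to resampled data just as they do to the original
data.

\begin{thebibliography}{99}
\bibitem{beran} R. Beran, Bootstrap methods in statistics, Jahresber.
Deutsch. Math.-Verein. 86 (1984) 14--30.
\bibitem{bickel} P.J. Bickel, D.A. Freedman, Some asymptotic theory for
the bootstrap, Ann. Statist. 9 (1981) 1196--1217.
\bibitem{delong} E.R. DeLong, D.M. DeLong, D.L. Clarke-Pearson, Comparing
the areas under two or more correlated receiver operating characteristic
curves: a nonparametric approach, Biometrics 44 (1988) 837--845.
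\bibitem{gribkova} N.V. Gribkova, R. Helmers, Second order approximations
for slightly trimmed sums, arXiv:1104.3347 (2011).
\bibitem{he} Y. He, M. Escobar, Nonparametric statistical inference method
for partial areas under receiver operating characteristic curves, with
application to genomic studies, Stat. Med. 27 (2008) 5291--5308.
\bibitem{hett} T.P. Hettmansperger, On the trimmed Mann--Whitney
statistic, Ann. Math. Statist. 39 (1968) 1610--1614.
\bibitem{hoeffding} W. Hoeffding, A class of statistics with
asymptotically normal distribution, Ann. Math. Statist. 19 (1948)
293--325.
\bibitem{hung} H. Hung, C.-T. Chiang, Nonparametric methodology for the
time-dependent partial area under the ROC curve, arXiv:1103.1963 (2011).
\bibitem{stigler} S.M. Stigler, The asymptotic distribution of the trimmed
mean, Ann. Statist. 1 (1973) 472--477.
\bibitem{vdv} A.W. van der Vaart, Asymptotic Statistics, Cambridge
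University Press, 1998.
\bibitem{wk} M. Wechsung, F. Konietschke, Simultaneous inference for
partial areas under receiver operating curves---with a view towards
efficiency, arXiv:2104.09401 (2021).
\bibitem{yang} H. Yang, K. Lu, X. Lyu, F. Hu, Two-way partial AUC and its
properties, Stat. Methods Med. Res. 28 (2019) 184--195; arXiv:1508.00298.
\bibitem{zyang} Z. Yang et al., Optimizing two-way partial AUC with an
end-to-end framework, arXiv:2206.11655 (2022).
\end{thebibliography}

\appendix
\section{Proofs}

We use Markov's and Chebyshev's inequalities, Slutsky's lemma, the
continuous mapping theorem, the strong law of large numbers, and the
Glivenko--Cantelli theorem on the line. The only other tool is the bounded
case of the Lindeberg--Feller theorem \cite[Proposition~2.27]{vdv}:
\emph{if $W_n$ is a sum of independent centred random vectors, each
bounded in norm by a constant $\epsilon_n\to0$, and $\cov(W_n)\to\Gamma$,
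then $W_n\rightsquigarrow\mathcal N(0,\Gamma)$.}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
In Steps 1--4 we fix a coordinate $i$ and drop it from the notation, so
that all distributions are univariate.

\medskip\noindent
\emph{Step 1: consistency.}
In law, the first sample consists of the values of $\tilde F^{-1}$ at
$\alpha$ independent uniform variables. If $U$ is the empirical
distribution function of these variables, then $\hat F=U\circ\tilde F$.
The Glivenko--Cantelli theorem for $U$ and condition (i) show that
$\hat F\to F$ uniformly, in probability. Likewise $\hat G\to G$.

If $p<1$, then $F(a-t)<1-p<F(a+t)$ for every $t>0$. For fixed $t$, these
inequalities hold for $\tilde F$ eventually, and for $\hat F$ with
probability tending to one. Thus $\tilde a\to a$, and $\hat a\to a$ in
probability. By the continuity of $F$ at $a$,
\begin{equation}\label{eq:cons}
\tilde F(t),\ \hat F(t),\ \hat F(t-)\ =\ F(a)+o_P(1),\qquad
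\text{uniformly in }t\in[\tilde a\wedge\hat a,\ \tilde a\vee\hat a].
\end{equation}
The same holds with $G$ in place of $F$, with $b$ in place of $a$, or
both, and we refer to all four statements as \eqref{eq:cons}. At an
infinite threshold they are trivial, since the values involved are all $0$
or all $1$. Now
\[
u(t)=\big(G(b)-\max\{G(a),G(t)\}\big)_+,\qquad
v(t)=\big(F(b)-\max\{F(a),F(t-)\}\big)_+,
\]
and $w(t)=u(t-)$. The same formulas hold with tildes and with hats, so
\begin{equation}\label{eq:scores}
\|\tilde f-f\|_\infty\to0\quad\text{and}\quad
\|\hat f-f\|_\infty=o_P(1)\qquad\text{for }f=u,v,w.
\end{equation}

\medskip\noindent
\emph{Step 2: the widths of the strips.}
Let $p<1$. At its $(1-p)$-quantile, any distribution function is at least
$1-p$ and exceeds this value by at most its jump there. By (iii), the jump
of $\tilde F$ at $\tilde a$ is eventually at most $1/\alpha$. The jump of
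$\hat F$ at $\hat a$ is $M/\alpha$, where $M$ counts the $\xi_r$ equal to
$\hat a$.

Consider the ordered triples of distinct indices whose observations share
a value in $(a-\varepsilon,a+\varepsilon)$. By (iii), their expected
number is at most
\[
\alpha^3\sum_{|t-a|<\varepsilon}\tilde F\{t\}^3\le\alpha .
\]
If $|\hat a-a|<\varepsilon$, there are at least $M(M-1)(M-2)$ of them.
Markov's inequality gives $M=O_P(N^{1/3})$, and hence
$\hat F(\hat a)=\tilde F(\tilde a)+O_P(N^{-2/3})$. Together with the same
argument at $b$, this yields
\begin{equation}\label{eq:width}
\begin{aligned}
\hat F(\tilde a)-\hat F(\hat a)
&=(\hat F-\tilde F)(\tilde a)+o_P(N^{-1/2}),\\
\hat G(\hat b)-\hat G(\tilde b)
&=-(\hat G-\tilde G)(\tilde b)+o_P(N^{-1/2}).
\end{aligned}
\end{equation}
At an infinite threshold the corresponding line reads $0=0$. As $\tilde a$
and $\tilde b$ are non-random, the leading terms are centred binomial
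proportions. Both lines are therefore $O_P(N^{-1/2})$.

\medskip\noindent
\emph{Step 3: removing the strips.}
Let $h(x,y)=\ind\{\tilde a<x<y\le\tilde b\}$, so that
$\tilde\theta=(\tilde F\otimes\tilde G)h$. Moving first $\tilde a$ to
$\hat a$ and then $\tilde b$ to $\hat b$ gives the exact identity
\begin{align*}
\hat\theta=(\hat F\otimes\hat G)h
&+\int\big[\ind\{x\le\tilde a\}-\ind\{x\le\hat a\}\big]\,
\hat G\big((x,\tilde b]\big)\,d\hat F(x)\\
&+\int\big[\ind\{y\le\hat b\}-\ind\{y\le\tilde b\}\big]\,
\hat F\big((\hat a,y)\big)\,d\hat G(y).
\end{align*}
Each square bracket has constant sign and vanishes unless its argument
lies between its two thresholds. Uniformly over such $x$ and $y$,
\eqref{eq:cons} gives
\begin{align*}
\hat G\big((x,\tilde b]\big)
&=\big(\hat G(\tilde b)-\hat G(x)\big)_+=\tilde G(\tilde I)+o_P(1),\\
\hat F\big((\hat a,y)\big)
&=\big(\hat F(y-)-\hat F(\hat a)\big)_+=\tilde F(\tilde I)+o_P(1).
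\end{align*}
The integrals of the brackets alone are the left sides of
\eqref{eq:width}. Consequently,
\begin{equation}\label{eq:strip}
\hat\theta=(\hat F\otimes\hat G)h
+\tilde G(\tilde I)\,(\hat F-\tilde F)(\tilde a)
-\tilde F(\tilde I)\,(\hat G-\tilde G)(\tilde b)+o_P(N^{-1/2}).
\end{equation}

\medskip\noindent
\emph{Step 4: projection.}
Integrating out one argument of $h$ under $\tilde G$ or $\tilde F$ gives
\[
h_1(x)=\ind\{x>\tilde a\}\,\tilde G\big((x,\tilde b]\big),\qquad
h_2(y)=\ind\{y\le\tilde b\}\,\tilde F\big((\tilde a,y)\big).
\]
With $g(x,y)=h(x,y)-h_1(x)-h_2(y)+\tilde\theta$, we have
\begin{equation}\label{eq:proj}
(\hat F\otimes\hat G)h-\tilde\theta
=(\hat F-\tilde F)h_1+(\hat G-\tilde G)h_2
+\frac1{\alpha\beta}\sum_{r,s}g(\xi_r,\eta_s).
\end{equation}
The function $g$ is bounded by $2$ and has mean zero in either argument
when the other is fixed. The variables $g(\xi_r,\eta_s)$ are thus centred
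and uncorrelated. Their average has second moment at most
$4/(\alpha\beta)$, so it is $O_P(N^{-1})$. Finally, checking the two sides
of each threshold shows that
\[
h_1(x)+\tilde G(\tilde I)\,\ind\{x\le\tilde a\}=\tilde u(x),\qquad
h_2(y)-\tilde F(\tilde I)\,\ind\{y\le\tilde b\}=-\tilde v(y).
\]
Inserting \eqref{eq:proj} into \eqref{eq:strip} now proves \eqref{eq:lin}.

\medskip\noindent
\emph{Step 5: the limits.}
We return to vector notation. All scores take values in $[0,1]^\kappa$. By
\eqref{eq:scores}, removing the accent from a score therefore changes its
covariance matrix, under any distribution, by $o(1)$ for a tilde and by
$o_P(1)$ for a hat. With (ii), this gives $\tilde\Gamma\to\Gamma$ and
$\tilde\Sigma\to\Sigma$.

Multiplied by $N^{1/2}$, the linear part of \eqref{eq:lin} is a sum of $N$
independent centred vectors, uniformly bounded by $O(N^{-1/2})$. Its
covariance matrix is $\tilde\Gamma$, so it converges in distribution to
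$\mathcal N(0,\Gamma)$.

For a fixed bounded measurable $f$, Chebyshev's inequality, applied to the
first and second sample moments, gives
$\cov_{\hat F}(f)-\cov_{\tilde F}(f)=o_P(1)$, and likewise in the second
sample. Hence
\begin{equation*}
\hat\Sigma=\frac N\alpha\cov_{\tilde F}(w)
+\frac N\beta\cov_{\tilde G}(v)+o_P(1)=\Sigma+o_P(1).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
By (A), the constant sequence $(F,G)$ is admissible. This gives the limit
law of $\hat\theta$.

The sequence of empirical distributions of the data is almost surely
admissible too. Condition (i) is the Glivenko--Cantelli theorem, and (ii)
follows from the strong law. Condition (iii) holds because, by continuity,
the values $\xi_r(i)$ near $a_i$ are almost surely distinct, as are the
values $\eta_s(i)$ near $b_i$. Fix such a data sequence and take its
empirical distributions as $(\tilde F,\tilde G)$. The quantities
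$\tilde\theta,\tilde\Sigma,\hat\theta,\hat\Sigma$ of
Theorem~\ref{thm:limit} then become
$\hat\theta,\hat\Sigma,\hat\theta^*,\hat\Sigma^*$, which gives the
remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fwer}]
This last step is the usual argument for maximum tests, as in \cite{wk}.
Put $S=N^{1/2}\hat V^{-1/2}C^\top(\hat\theta-\theta)$. By
Corollary~\ref{cor:both} and Slutsky's lemma, $S\rightsquigarrow Z$, and
$S^*\rightsquigarrow Z$ conditionally on almost every data sequence.

Write $Z=AW$ with $W$ standard normal, where $A\ne0$ by \eqref{eq:nd}, and
let $K$ be the distribution function of $\|Z\|_\infty$. Each $Z_j$ either
vanishes or has a density, and not all of them vanish, so $K$ is
continuous. It is strictly increasing on $[0,\infty)$, because
$\{x\colon s<\|Ax\|_\infty<t\}$ is open and non-empty for $0\le s<t$. Thus
$z>0$, $K(z)=1-\delta$, and $K(z-t)<1-\delta<K(z+t)$ for all $t>0$. Almost
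surely, the conditional distribution function of $\|S^*\|_\infty$
converges pointwise to $K$, and therefore $z^*\to z$.

For $j\in J$ we have $T_j=S_j$. Since $\max_{j\in J}|Z_j|$ has no atom at
$z>0$, Slutsky's lemma gives
\[
\pr\Big\{\max_{j\in J}|T_j|>z^*\Big\}\longrightarrow
\pr\Big\{\max_{j\in J}|Z_j|>z\Big\}\le1-K(z)=\delta,
\]
with equality if $J=\{1,\ldots,m\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
By (i), the marginals of $F$ and $G$ are continuous. Hence $\Gamma=\Sigma$
and every $Z_j$ has variance one. Theorem~\ref{thm:limit} gives
$T\rightsquigarrow Z+V^{-1/2}x$, and the maximum norm of this limit has no
atoms.

Realize all stages on one probability space. The sequence
$(\hat F,\hat G)$ satisfies (iii) almost surely. By Steps 1 and 5, it
satisfies (i) and (ii) in probability. Every subsequence thus has a
further subsequence along which $(\hat F,\hat G)$ is almost surely
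admissible. Along the latter, $z^*\to z$ almost surely, as in the two
preceding proofs. It follows that $z^*\to z$ in probability, and Slutsky's
lemma completes the proof.
\end{proof}

\end{document}
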